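# On the Oracle Complexity of Single-Ratio Robust Fractional 0-1 Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nominal problems must be solved to optimize a single ratio in $n$ binary variables under budgeted uncertainty. The data are integer, numerators are nonnegative, and denominators are positive. For three joint uncertainty sets, Mehmanchi, Gillen, Gómez, and Prokopyev (2020) reach precision $\epsilon$ with $O(n\log(U/\epsilon))$ calls to a linear optimization oracle, where $U$ bounds the nominal numerator. We give a randomized, always correct algorithm that makes $O(n+\log(2+U/\epsilon))$ calls in expectation. It finds an exact optimum with $O(n\log n)$ expected calls, whatever the size of the data. If the denominator coefficients are nonnegative in every scenario, or if the oracle solves nominal fractional problems, then $O(n)$ expected calls give an exact optimum, and this order is optimal. For the disjoint uncertainty set, we show that the worst-case expected number of calls needed for exact solution is $(1/4+o(1))n^2$ with either oracle.

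**Keywords:** fractional 0-1 programming • robust optimization • oracle complexity • randomized algorithms

## 1. Introduction

Budgeted uncertainty is attractive in discrete optimization because a solver for the nominal problem can be reused for the robust one. The cost of robustness is then the number of times that the solver is run. In this paper, we study this number when the objective is a ratio.

Let $J=\{1,\dots,n\}$ with $n\ge4$, let $\mathbb B=\{0,1\}$, and let $\emptyset\ne X\subseteq\mathbb B^n$. Write $a(x)=a_0+\sum_{j\in J}a_jx_j$ and $b(x)=b_0+\sum_{j\in J}b_jx_j$. The nominal fractional problem (FP) is to maximize $a(x)/b(x)$ over $X$. When the coefficients of the variables range over an uncertainty set $\mathcal U$, the robust problem is

$$
Z^\star=\max_{x\in X}\rho(x),\qquad \rho(x)=\min_{(\tilde a,\tilde b)\in\mathcal U}\frac{\tilde a(x)}{\tilde b(x)}. \tag{RFP}
$$

The largest possible deviations of $a_j$ and $b_j$ are $d^a_j\ge0$ and $d^b_j\ge0$. We keep the two standing assumptions of Mehmanchi et al. (2020).

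**Assumption 1.** *We have $\tilde a(x)\ge0$ and $\tilde b(x)>0$ whenever $x\in X$ and $(\tilde a,\tilde b)\in\mathcal U$.*

**Assumption 2.** *The nominal coefficients and the deviations are integers.*

Some of our bounds need one more condition, which is invoked only where stated. An instance has *nonnegative denominator coefficients* if

$$
b_0\ge0\quad\text{and}\quad b_j\ge d^b_j\ \text{ for all } j\in J. \tag{1}
$$

This holds when the denominator adds up times, costs, or preference weights.

A *linear oracle* returns a maximizer over $X$ of a given linear function. An *FP oracle* does the same for a ratio of affine functions whose denominator is positive on $X$, so it can also serve as a linear oracle. A point $x\in X$ is *$\epsilon$-optimal* if $\rho(x)\ge Z^\star-\epsilon$. All randomized algorithms below are always correct, and expectations refer only to their own random choices. We put $(v)^+=\max\{v,0\}$ and $U=|a_0|+\sum_{j\in J}|a_j|$.

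### 1.1. Relevant Literature

**1.1.1. Fractional Programming.** Newton's method (Dinkelbach 1967) solves FP with a strongly polynomial number of linear oracle calls; see Radzik (2013). Dadush et al. (2023) obtain $O(n\log n)$ calls with a look-ahead variant. Parametric search (Megiddo 1979) also gives strongly polynomial algorithms, but it needs access to the steps of the linear solver.

**1.1.2. Robust Optimization.** For a linear objective with budget $\Gamma$, Bertsimas and Sim (2003) use $n+1$ nominal problems. Lee and Kwon (2014) lower this number to $\lceil(n-\Gamma)/2\rceil+1$. Gorissen (2015) treats continuous robust fractional programs, and Rusmevichientong and Topaloglu (2012) treat robust assortment problems under the multinomial logit model.

The closest work is that of Mehmanchi et al. (2020), who introduced the uncertainty sets used here. Their theorem 1 solves the disjoint case with at most $(n+1)^2$ FP oracle calls. Their theorem 2 solves the joint cases to precision $\epsilon$ with $O(n\log(U/\epsilon))$ linear oracle calls. We know of no published improvement of these theorems. Remark 1 describes what a direct use of standard tools would give.

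**1.1.3. Randomized Search.** We use the optimization technique of Chan (1999), the $\varepsilon$-net theorem of Haussler and Welzl (1987), and sampling in the manner of Clarkson (1995). The weight update in Section 3.2 adapts ideas from adversarial and dueling bandits (Auer et al. 2002, Dudík et al. 2015). Gao et al. (1993) proved an additive bound of a related kind for finding the largest of several numbers by unary tests.

### 1.2. Structure and Contributions of This Paper

Our main result, Theorem 2, removes the factor $\log(U/\epsilon)$ from the bound for the joint sets. Under (1), the resulting algorithm is exact and makes an optimal number of calls up to a constant. Without (1), the robust problem is solved within the $O(n\log n)$ bound that Dadush et al. (2023) give for the nominal problem. Table 1 lists the results.

**Table 1.** Oracle Calls Under Assumptions 1 and 2

| Uncertainty | Mehmanchi et al. (2020) | This paper (expected) | Lower bound (exact, either oracle) |
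|---|---|---|---|
| Joint | $O(n\log(U/\epsilon))$ linear | $O(n+\log(2+U/\epsilon))$ linear; exact with $O(n\log n)$ linear or $O(n)$ FP | $\lfloor n/2\rfloor$ |
| Joint, with (1) | $O(n\log(U/\epsilon))$ linear | Exact with $O(n)$ linear | $\lfloor n/2\rfloor$ |
| Disjoint | $(n+1)^2$ FP | Exact with $n^2/4+O(n\log n)$ linear | $n^2/4-O(n\log^2n)$ |

- Section 2 recalls the uncertainty sets and gives the lower bounds.
- Section 3 shows how to find the best of many fractional subproblems for about the cost of solving one and testing the others once.
- Section 4 applies this method to RFP. The joint subproblems need not be monotone in the ratio, and we overcome this by a search in the plane.

## 2. Model of Data Uncertainty

Write $\tilde a_j=a_j+\xi_jd^a_j$ and $\tilde b_j=b_j+\eta_jd^b_j$ with $\xi,\eta\in[-1,1]^n$. For $\mu\ge0$, define

$$
F(x,\mu)=\min_{(\tilde a,\tilde b)\in\mathcal U}\{\tilde a(x)-\mu\tilde b(x)\}.
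$$

In each set below, the minimum is attained with $\xi,\eta\in\{0,\pm1\}^n$. Hence, for $x\in X$, the function $F(x,\cdot)$ is a minimum of finitely many strictly decreasing affine functions, and its unique root is $\rho(x)$. The nominal scenario gives $F(x,\mu)\le U-\mu$, so $0\le Z^\star\le U$.

For a nonnegative vector $v$, padded with zeros if necessary, let $\operatorname{top}_\Gamma(v)$ be the sum of its $\Gamma$ largest entries. We use the identity behind the method of Bertsimas and Sim (2003):

$$
\operatorname{top}_\Gamma(v)=\min_{\alpha\ge0}\Big\{\Gamma\alpha+\sum_e(v_e-\alpha)^+\Big\}. \tag{2}
$$

Every $\alpha$ between the $(\Gamma+1)$st and the $\Gamma$th largest entries attains the minimum, where the zeroth largest entry is $+\infty$.

### 2.1. Disjoint Uncertainty Set

The set $\mathcal U^{ab}$ allows at most $\Gamma^a$ nonzero entries in $\xi$ and at most $\Gamma^b$ in $\eta$, where $\Gamma^a,\Gamma^b\in\{0,\dots,n\}$. Thus,

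$$
F(x,\mu)=a(x)-\operatorname{top}_{\Gamma^a}\big((d^a_jx_j)_j\big)-\mu\Big[b(x)+\operatorname{top}_{\Gamma^b}\big((d^b_jx_j)_j\big)\Big]. \tag{3}
$$

### 2.2. Joint Uncertainty Sets

Each joint set has one budget $\Gamma\in\{0,\dots,2n\}$. We describe it together with the *losses* that an item $j$ can cause in $\tilde a(x)-\mu\tilde b(x)$.

- *Shared ratio budget* $\mathcal U^{\overline{ab}}$. The vectors $\xi$ and $\eta$ have at most $\Gamma$ nonzero entries in total. The losses are $d^a_j$ and $\mu d^b_j$.
- *Matched sets* $\mathcal U^{\overline{ab}}_=$. The vectors have a common support of size at most $\Gamma$. The loss is $d^a_j+\mu d^b_j$.
- *Matched effects* $\mathcal U^{\overline{ab}}_\propto$. Here $\xi=\eta$, with support of size at most $\Gamma$. The losses are $\pm(d^a_j-\mu d^b_j)$, and at most one of them is positive.

In the last two sets, $\Gamma$ counts items, as in propositions 5 and 6 of Mehmanchi et al. (2020). Index the losses by a set $E$ with $|E|\le2n$. Loss $e$ is an affine function $\ell_e(\mu)$ with slope $s_e$, and it belongs to item $j(e)$. In all three cases,

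$$
F(x,\mu)=a(x)-\mu b(x)-\operatorname{top}_\Gamma\big((\ell_e(\mu)^+x_{j(e)})_e\big)=\max_{\alpha\ge0}\Phi(x;\mu,\alpha), \tag{4}
$$

where

$$
\Phi(x;\mu,\alpha)=a(x)-\mu b(x)-\Gamma\alpha-\sum_{e\in E}(\ell_e(\mu)-\alpha)^+x_{j(e)}.
$$

The function $\Phi$ is affine in $x$ and jointly concave in $(\mu,\alpha)$.

### 2.3. Lower Bounds on the Number of Calls

Here an algorithm knows the data but learns about $X$ only through an FP oracle, whose tie-breaking it cannot choose. The following argument is the hiding-set method of Jeroslow (1975) and Kaibel and Weltge (2015).

**Proposition 1.** *Fix data for which Assumption 1 holds on all of $\mathbb B^n$. Let $X_0=\{x\in\mathbb B^n:F(x,1)<0\}$ be nonempty, and let $H\subseteq\mathbb B^n\setminus X_0$. Suppose that for any distinct $u,u'\in H$ there are $y,y'\in X_0$ with $u+u'=y+y'$. Then every always correct exact algorithm makes at least $|H|$ calls when $X=X_0$.*

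**Proof.** Fix the random choices and a point $u\in H$. On $X_0\cup\{u\}$, let the oracle give the answer for $X_0$ whenever that answer remains optimal. The unique robust optimum is now $u$, so the two runs must differ. Consider the first call at which they do. Let $\varphi/\psi$ be its objective and $\lambda$ its optimal value over $X_0$. The affine function $\varphi-\lambda\psi$ is positive at $u$ and nonpositive on $X_0$. Because $u+u'=y+y'$, it cannot be positive at another $u'\in H$. Hence, different points of $H$ correspond to different calls of the run on $X_0$. □

**Proposition 2.** *There are instances satisfying (1) on which every always correct exact algorithm makes at least*

(a) *$\lfloor n/2\rfloor$ FP oracle calls, for each joint set with $\Gamma=1$;*

(b) *$n^2/4-O(n\log^2n)$ FP oracle calls, for the disjoint set with $\Gamma^a=\Gamma^b=3$.*

**Proof.** For (a), form disjoint pairs of items $P_1,\dots,P_{\lfloor n/2\rfloor}$, and give zero data to a leftover item. Let $a_0=b_0=1$. For $j\in P_i$, let $a_j=3i$, $b_j=2i$, and $d^b_j=1$. Let $d^a_j$ be $2i$, $2i-1$, or $2i+1$ for the three joint sets, respectively. In each case, the largest loss of $j$ at $\mu=1$ is $2i$. A solution consisting of two items, one from $P_i$ and one from $P_k$, therefore has $F(x,1)=-|i-k|$. Proposition 1 applies with $H$ the set of pairs $P_i$, because any two pairs can be recombined into two mixed pairs. Part (b) is proved in Appendix A. □

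## 3. Racing Newton Iterations

We will bring both types of uncertainty into a common form. A *linear model* of RFP consists of the following objects:

- an interval $[\theta,R]$ with $0\le\theta\le Z^\star<R$, and a point $x^0\in X$ with $\rho(x^0)\ge\theta$;
- a set $T$ of $N$ indices and a number $g_t\ge0$ for each $t\in T$;
- functions $f_{t,x}(\mu)=A_t(x)-\mu B_t(x)$, where $A_t$ and $B_t$ are affine in $x$ with integer coefficients.

We require two properties.

**(M1)** For all $x\in X$ and $t\in T$, we have $f_{t,x}\le F(x,\cdot)$ on $[\theta,R]$. For some $t=t(x)$, equality holds on the whole interval and $B_t(x)\ge g_t$.

**(M2)** Every $f_{t,x}$ is an integer combination of $p=3n+1$ fixed affine functions of $\mu$, with a coefficient vector of $\ell_1$-norm at most $D=5n+1$.

By (M1), $f_{t,x}(R)<0$ for $x\in X$. Consequently, if $f_{t,x}$ is nonnegative somewhere on $[\theta,R]$, then $B_t(x)\ge1$ and the root of $f_{t,x}$ is at most $\rho(x)$.

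### 3.1. Newton Steps with Jumps

Our algorithm lets the subproblems move a common value of $\mu$. We therefore need bounds for Newton's method that survive arbitrary forward jumps. The next proposition takes the place of the lemma of Goemans used by Radzik (2013) and Dadush et al. (2023), and it allows the linear functional to vary. Its proof uses a determinant-increasing exchange, as in Awerbuch and Kleinberg (2008).

**Proposition 3.** *Let $z_1,\dots,z_k\in\mathbb Z^p$ have $\ell_1$-norm at most $D$. Suppose that there are linear functionals $\varphi_i$ with $|\varphi_i(z_i)|>pD\max_{l>i}|\varphi_i(z_l)|$ for all $i$, where an empty maximum is zero. Then $k\le2p$.*

**Proof.** Scan $z_k,\dots,z_1$, maintaining a linearly independent set $Y$ of scanned vectors. Let $G(Y)$ be the greatest common divisor of the maximal minors of the matrix with columns $Y$, with $G(\emptyset)=1$. Hadamard's inequality gives $1\le G(Y)\le D^p$.

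If $z_i$ is outside the span of $Y$, append it. By Laplace expansion, the new value of $G$ is a multiple of the old one. This case occurs at most $p$ times. Otherwise, $z_i=\sum_{y\in Y}\lambda_yy$, and the hypothesis forces $|\lambda_y|>D$ for some $y$. Replacing $y$ by $z_i$ multiplies every maximal minor by $\lambda_y$, and hence multiplies $G$ by more than $D$. This case also occurs at most $p$ times. □

A *chain* is a sequence $(\mu_i,f_i)$, $i=1,\dots,k$, in which $\mu_i\in[\theta,R]$, each $f_i$ is some $f_{t,x}$ with $x\in X$, and

$$
h_i:=f_i(\mu_i)>0,\qquad f_l(\mu_i)\le h_i\ \ (l>i),\qquad f_i(\mu_{i+1})\le0\ \ (i<k).
$$

Let $-B_i$ be the slope of $f_i$. Then $B_i\ge1$ and $\mu_{i+1}-\mu_i\ge h_i/B_i$.

**Proposition 4.** *Every chain has the following properties.*

(a) *$h_{i+1}/h_i+B_{i+1}/B_i\le1$ for $i<k$.*

(b) *For $1<\gamma\le n$, there are $O(n\log n/\log\gamma)$ indices with $h_{i+1}\le h_i/\gamma$. The same holds for $B_{i+1}\le B_i/\gamma$. In particular, $k=O(n\log n)$.*

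(c) *If $\mu_{i+1}-\mu_i\ge\epsilon>0$ for all $i<k$, then $k\le3+\log_2(1+U/\epsilon)$.*

**Proof.** Part (a) is Radzik's inequality. It follows from

$$
h_i\ge f_{i+1}(\mu_i)=h_{i+1}+B_{i+1}(\mu_{i+1}-\mu_i)\ge h_{i+1}+B_{i+1}h_i/B_i. \tag{5}
$$

In particular, $h_i$ and $B_i$ decrease.

For (b), note that $O(\log n/\log\gamma)$ drops by a factor $\gamma$ make a drop by a factor greater than $pD$. It thus suffices to prove $q=O(n)$ whenever $B$ or $h$ drops by more than $pD$ between consecutive members of $i_1<\dots<i_q$. For $B$, apply Proposition 3 to the coefficient vectors from (M2), with the slope as the functional.

For $h$, select the functions $f_{i_s-1}$ for even $s<q$. To the one with index $s$, attach evaluation at $\mu_{i_{s+1}}$, which is linear in the coefficient vector. Since $f_{i_s-1}(\mu_{i_s})\le0$,

$$
|f_{i_s-1}(\mu_{i_{s+1}})|\ge B_{i_s}(\mu_{i_s+1}-\mu_{i_s})\ge h_{i_s}>pD\,h_{i_{s+1}}.
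$$

Every later selected function has chain index at least $i_{s+1}$, so its value at $\mu_{i_{s+1}}$ lies in $(0,h_{i_{s+1}}]$. Proposition 3 gives $q\le4p+2$. By (a), every step at least halves $h$ or $B$, so $k=O(n\log n)$.

For (c), assume $k\ge3$. By (5), $h_i\ge\epsilon B_{i+1}$. Together with $h_1\le U$, this gives $h_2B_2\le U^2/\epsilon$ and $h_{k-1}B_{k-1}\ge\epsilon$. By (a), the product $h_iB_i$ drops by a factor of at least four in each step. Hence, $4^{k-3}\le(U/\epsilon)^2$. □

### 3.2. The Race

Let $\sigma_1,\dots,\sigma_m$ map $[\theta,R]$ to itself, with $\sigma_c(\mu)\ge\mu$. We call them *rules*. Let $W\subseteq[\theta,R]$. A rule $\sigma$ is *$Q$-fast on $W$* if every sequence $\mu_1,\mu_2,\dots$ in $W$ with $\mu_{i+1}\ge\sigma(\mu_i)$ has at most $Q$ terms. We want to leave $W$ quickly without knowing which rule is fast.

The *race* starts with weights $w_c=1$ and repeats the following step while $\mu\in W$.

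1. Draw a leader $c$ with probability proportional to $w_c$. Independently, draw a challenger $c'$ uniformly.
2. Multiply $w_{c'}$ by $3/2$ if $\sigma_{c'}(\mu)>\sigma_c(\mu)$, and by $1/2$ otherwise.
3. Replace $\mu$ by $\sigma_c(\mu)$.

**Proposition 5.** *If some rule is $Q$-fast on $W$, the race takes at most $3(Q+m\ln m)$ steps in expectation.*

**Proof.** Given the past, the expected change of the total weight in one step is

$$
\frac{1}{2m\sum_cw_c}\sum_{c,c'}w_cw_{c'}\chi_{cc'},
$$

where $\chi_{cc'}=1$ if $\sigma_{c'}(\mu)>\sigma_c(\mu)$ and $\chi_{cc'}=-1$ otherwise. Since $\chi_{cc'}+\chi_{c'c}\le0$, this change is nonpositive.

Let $c^\star$ be a $Q$-fast rule. Call a step *good* if its leader satisfies $\sigma_c(\mu)\ge\sigma_{c^\star}(\mu)$. The starting points of the good steps form a sequence as in the definition of a fast rule, so at most $Q$ steps are good. Given the past and the leader, the expected change of $\ln w_{c^\star}$ is $(\ln\frac32-\ln3)/m$ in a good step and $(\ln\frac32)/m$ in any other step.

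Let $\nu$ be the number of steps, truncated at an arbitrary integer. After $\nu$ steps, Jensen's inequality gives

$$
\frac{\mathbb E[\nu]\ln\frac32-Q\ln3}{m}\le\mathbb E[\ln w_{c^\star}]\le\ln\mathbb E\Big[\sum_cw_c\Big]\le\ln m.
$$

Rearrange and let the truncation tend to infinity. □

### 3.3. Solving a Linear Model

We may assume that the oracle's answer is a function of the objective. To enforce this, scale the objective to integers, multiply it by $2^n$, and add $2^{j-1}$ to coefficient $j$.

Call $t$ *active at $\mu$* if the maximizer $x$ of $f_{t,x}(\mu)$ returned by the oracle satisfies $f_{t,x}(\mu)>0$ and $B_t(x)\ge g_t$. Let $W_t\subseteq[\theta,R)$ be the set of such $\mu$.

The set $W_t$ is an initial segment of $[\theta,R]$. Indeed, let $\mu'<\mu\in W_t$, with answers $x'$ and $x$. Then $f_{t,x'}(\mu')\ge f_{t,x}(\mu')>0$, and adding the two optimality inequalities gives $B_t(x')\ge B_t(x)$. Thus, the sets $W_t$ are nested.

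For an optimal $x^\star$ and $t=t(x^\star)$, we also have

$$
[\theta,Z^\star)\subseteq W_t. \tag{6}
$$

To see this, let $x$ be the answer at $\mu<Z^\star$. Then $f_{t,x}(\mu)\ge f_{t,x^\star}(\mu)>0$ and $f_{t,x}(Z^\star)\le0=f_{t,x^\star}(Z^\star)$. Hence, $B_t(x)\ge B_t(x^\star)\ge g_t$.

Fix a rational $\epsilon\ge0$. For $t\in T$ and $I\subseteq J$, the *Newton rule* $(t,I)$ makes one call. It maximizes $f_{t,x}(\mu)$ with a penalty on each item outside $I$ that exceeds the sum of the absolute objective coefficients. The answer $x$ is therefore optimal among the feasible points supported in $I$, if there are any. Let $\mu'$ be the root of $f_{t,x}$ if $f_{t,x}(\mu)>0$, and let $\mu'=\mu$ otherwise. The rule maps $\mu$ to

$$
\min\{R,\max\{\mu',\mu+\epsilon\}\}.
$$

For the rule $(t,J)$, any sequence in $W_t$ as in the definition of a fast rule yields a chain. By Proposition 4, this rule is $O(L_\epsilon)$-fast on $W_t$, where

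$$
L_\epsilon=\min\{n\log n,\ \log(2+U/\epsilon)\},\qquad L_0=n\log n. \tag{7}
$$

**Proposition 6.** *Suppose that each $t\in T$ is given $M$ Newton rules, at least one of which is $Q$-fast on $W_t$. Then an $\epsilon$-optimal solution can be found with an expected number of linear oracle calls of at most*

$$
N+O\big(Q+M\sqrt N\log(2MN)\big).
$$

**Proof.** To *clear* a set $S\subseteq T$, race its $M|S|$ rules until no member of $S$ is active. The set $W=\bigcup_{t\in S}W_t$ equals one of the $W_t$, so Proposition 5 applies. Before each step, test members of $S$ until an active one is found, and discard the inactive ones for good. This adds one call per step and at most $|S|$ further calls. Clearing $S$ thus takes $O(Q+M|S|\log(2MN))$ expected calls.

Start at $\mu=\theta$ and clear a uniformly random set $S$ of size $s=\lceil\sqrt N\rceil$. Then test all $N$ indices, and clear the set $S'$ of active ones. If the indices are listed by decreasing $W_t$, all members of $S'$ precede the first member of $S$. Hence,

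$$
\mathbb E|S'|\le\frac{N-s}{s+1}\le\sqrt N, \tag{8}
$$

which gives the stated number of calls.

At the end, no index is active, so $\mu\ge Z^\star$ by (6). Throughout, we hold a point $x\in X$ with $\rho(x)\ge\mu-\epsilon$. Initially, this is $x^0$. If a step moves to a root, we take the point returned by the leader. Otherwise, the step has length at most $\epsilon$, and we take the point returned by the preceding successful activity test. □

In our applications, each call needs $O(n)$ additional arithmetic operations, with the weights stored in a binary tree. All numbers can be kept to polynomial length. For the weights, it suffices to reset them after a fixed polynomial number of steps exceeding twice the bound of Proposition 5. By Markov's inequality, this at most doubles that bound.

## 4. Single-Ratio RFP

### 4.1. Disjoint Single-Ratio Case

We use the thresholds of Lee and Kwon (2014). For deviations sorted as $d_1\ge\dots\ge d_n$ and a budget $\Gamma$, they are $0$ and $d_{\Gamma+1},d_{\Gamma+3},\dots$. One of them attains the minimum in (2) for $v=(d_jx_j)_j$. Indeed, $0$ does so if $x$ has at most $\Gamma$ items. Otherwise, let $i$ be the position of the $(\Gamma+1)$st item of $x$, and take whichever of the positions $i-1$ and $i$ has the parity of $\Gamma+1$.

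Let $N^a$ and $N^b$ be the numbers of distinct thresholds for $(d^a,\Gamma^a)$ and $(d^b,\Gamma^b)$. Each is at most $\lceil n/2\rceil+1$.

**Theorem 1.** *Under Assumptions 1 and 2, RFP with the disjoint uncertainty set can be solved exactly with*

$$
N^aN^b+O(n\log n)\le n^2/4+O(n\log n)
$$

*expected linear oracle calls and $O(n^3)$ expected additional arithmetic operations. In the worst case, every always correct exact algorithm needs $n^2/4-O(n\log^2n)$ calls, even to an FP oracle.*

**Proof.** Take $[\theta,R]=[0,U+1]$, any $x^0\in X$, and $g_t=0$. For each pair $t=(\alpha,\beta)$ of thresholds, use the subproblem from proposition 3 of Mehmanchi et al. (2020):

$$
A_t(x)=a(x)-\Gamma^a\alpha-\sum_j(d^a_j-\alpha)^+x_j,\qquad
B_t(x)=b(x)+\Gamma^b\beta+\sum_j(d^b_j-\beta)^+x_j.
$$

Property (M1) follows from (2) and (3). For (M2), use the functions $a_j-\mu b_j$ for $0\le j\le n$, together with $d^a_j$ and $\mu d^b_j$ for $j\in J$. These three groups contribute at most $n+1$, $2n$, and $2n$ to the norm. Apply Proposition 6 with $\epsilon=0$, $M=1$, and $Q=O(n\log n)$. The lower bound is Proposition 2(b). □

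### 4.2. Joint Single-Ratio Case

In (4), the candidate thresholds $\alpha=\ell_e(\mu)$ move with $\mu$ and change order. As a result, a threshold that fails at one value of $\mu$ may succeed at a larger one.

**Example 1.** Consider the shared ratio budget with $\Gamma=1$ and $X=\{x\}$, where $x=(1,1,1,0)$. Let $a_0=0$, $a_j=7$ for all $j$, $b_0=b_1=b_2=b_3=1$, $b_4=5$, $d^a=(10,10,10,0)$, and $d^b=(0,0,0,5)$. Along the threshold $\alpha=5\mu$, we have $\Phi(x;\mu,5\mu)=6\mu-9$ for $\mu\le2$. This is negative at $\mu=1$ and positive at $\mu=2$. □

We therefore first find an interval containing $Z^\star$ on which the order is fixed. Bisection over the crossing points would take $O(n\log n)$ calls. The next two propositions reduce this to $O(n)$.

Let $\mathcal L$ be the set of distinct lines $\alpha=\ell_e(\mu)$. Choose an integer $\bar\alpha>0$ exceeding all losses on $[0,U+1]$, and let $\Delta_0=[0,U+1]\times[0,\bar\alpha]$. Define

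$$
K_x=\{(\mu,\alpha)\in\Delta_0:\Phi(x;\mu,\alpha)\ge0\},\qquad K=\bigcup_{x\in X}K_x.
$$

One call decides whether a given point lies in $K$. By (4), the largest $\mu$-coordinate in $K$ is $Z^\star$.

A *cell* is a closed trapezoid or triangle in $\Delta_0$ with nonempty interior, lying between two vertical lines and bounded above and below by lines of $\mathcal L$ or sides of $\Delta_0$. Let $k(\Delta)$ be the number of lines of $\mathcal L$ that meet the interior of a cell $\Delta$.

**Proposition 7.** *Given a cell $\Delta$ and a number $\theta$, one can decide with $O(k(\Delta)+1)$ linear oracle calls whether $\Delta'=\Delta\cap\{\mu\ge\theta\}$ meets $K$. If it does, the calls return a point $x\in X$ with $\rho(x)\ge\theta$.*

**Proof.** Each $K_x$ is convex because $\Phi$ is concave in $(\mu,\alpha)$. It contains a point with $\mu=0$ because $F(x,0)\ge0$, and that point is not interior to $\Delta'$. Hence, if $K_x$ meets $\Delta'$, it meets the boundary of $\Delta'$.

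Subdivide this boundary at its corners and at its intersections with the $k(\Delta)$ lines. On each resulting segment, no expression $\ell_e(\mu)-\alpha$ changes sign, so every $\Phi(x;\cdot,\cdot)$ is affine there. It therefore suffices to test the $O(k(\Delta)+1)$ endpoints. A successful test at $(\mu,\alpha)$ returns $x$ with $F(x,\mu)\ge0$, so $\rho(x)\ge\mu\ge\theta$. □

We need the following case of the $\varepsilon$-net theorem (Haussler and Welzl 1987). There is a constant $c_0$ such that, for every $r\ge2$, a random sample of $\lceil c_0r\log r\rceil$ lines from a set of $k$ lines has the following property with probability at least $1/2$. Every open convex polygon with at most four sides that avoids the sample meets at most $k/r$ of the $k$ lines.

**Proposition 8.** *With $O(n)$ expected linear oracle calls and $O(n^2)$ expected arithmetic operations, one can find $0\le\theta\le Z^\star<R$ and $x^0\in X$ with $\rho(x^0)\ge\theta$ such that no two distinct lines of $\mathcal L\cup\{\alpha=0\}$ meet over $(\theta,R)$.*

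**Proof.** First, let $\Theta\subseteq[0,U+1]$ be any sorted list of $O(n^2)$ numbers containing both endpoints. We locate $Z^\star$ in $\Theta$ by the recursion of Chan (1999). Define the *value* of a cell as the largest $\theta\in\Theta$ for which the test of Proposition 7 succeeds, or $-\infty$ if there is none. We want the value of $\Delta_0$.

If $k(\Delta)=0$, bisection finds the value of $\Delta$ with $O(\log n)$ calls. Otherwise, sample the lines meeting its interior as above. Cut $\Delta$ along the sampled lines, and along the vertical lines through their intersections with each other and with the top and bottom of $\Delta$. This gives at most $C=O((r\log r)^3)$ cells. Resample until each has at most $k(\Delta)/r$ lines meeting its interior. We fix the constant $r$ so large that $1+\ln C\le\sqrt r$.

The value of $\Delta$ is the largest value of these cells. Visit them in random order. For each, use Proposition 7 to test whether its value exceeds the best value found so far among them, and recurse only if it does. The $i$th cell causes a recursion with probability at most $1/i$. Thus, there are at most $\sqrt r$ recursions in expectation.

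At depth $d$, the expected number of recursive instances is at most $r^{d/2}$, and each has $k(\Delta)\le2n/r^d$. The depth is at most $1+\log_r(2n)$. The expected number of calls is therefore

$$
\sum_{d\le1+\log_r(2n)}r^{d/2}\,O\Big(\frac n{r^d}+\log n\Big)=O(n+\sqrt n\log n)=O(n).
$$

Now list, without sorting, the $O(n^2)$ values of $\mu$ in $(0,U+1)$ at which two distinct lines of $\mathcal L\cup\{\alpha=0\}$ meet. Locate $Z^\star$ among a random sample of $n$ entries, or among all entries if there are fewer. The calculation in (8), applied on each side of $Z^\star$, shows that the resulting interval has $O(n)$ entries in its interior in expectation. Sort these, add them to the sample, and locate $Z^\star$ again. Let $\theta$ be the value obtained and $R$ the next larger list element. A final test of $\Delta_0$ at $\theta$ gives $x^0$.

Each call needs $O(n)$ operations, and the other work is $O(n^2)$ in expectation. Every tested point is determined by a constant number of input lines and sides of $\Delta_0$, so its coordinates have polynomial length. □

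On $(\theta,R)$, each loss is either positive throughout or nonpositive throughout. Let $T$ consist of the positive losses in nonincreasing order, followed by an index $0$ with $\ell_0\equiv0$ and $s_0=0$. Thus, $N\le2n+1$. Let $E_t$ be the set of losses preceding $t$, and let $k_t(x)=\sum_{e\in E_t}x_{j(e)}$. On $[\theta,R]$, the function $\Phi(x;\mu,\ell_t(\mu))$ equals

$$
f_{t,x}(\mu)=a(x)-\mu b(x)-\sum_{e\in E_t}\ell_e(\mu)x_{j(e)}-(\Gamma-k_t(x))\ell_t(\mu). \tag{9}
$$

Its slope is $-B_t(x)$, where

$$
B_t(x)=b_0+\sum_jb^t_jx_j+(\Gamma-k_t(x))s_t,\qquad b^t_j=b_j+\sum_{e\in E_t:\,j(e)=j}s_e. \tag{10}
$$

Under (1), every $b^t_j$ is nonnegative. Indeed, negative $s_e$ occur only for matched effects, where each item has at most one positive loss.

**Proposition 9.** *The functions (9) form a linear model with $g_t=0$. Under (1), they also form a linear model with $g_t=|s_t|$.*

**Proof.** Property (M2) follows from (9), with the functions $a_j-\mu b_j$ and $\ell_e$. The inequality in (M1) follows from (4).

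Let $t(x)$ be the $(\Gamma+1)$st positive loss among those belonging to items of $x$, or $0$ if there are at most $\Gamma$ such losses. By (2), $f_{t(x),x}=F(x,\cdot)$ on $[\theta,R]$. In particular, $B_{t(x)}(x)>0$.

Assume (1), and let $t=t(x)\ne0$ and $j=j(t)$. Then $k_t(x)=\Gamma$ and $x_j=1$. Also, $b^t_j\ge b_j$. For matched effects, this holds because the only positive loss of $j$ is $t\notin E_t$; for the other sets, all $s_e$ are nonnegative. By (10), $B_t(x)\ge b_j\ge d^b_j\ge|s_t|$. □

The rule $(t,J)$ is $O(n\log n)$-fast. Under (1), we obtain a faster rule by forbidding items with large denominator coefficients. The race spares us from having to know which items to forbid.

For each $t$, sort the items by nondecreasing $b^t_j$ and divide them into $M=O(n^{1/4})$ consecutive blocks of at most $\lceil n^{3/4}\rceil$ items. Let $I_{t,q}$ be the union of the first $q$ blocks.

**Proposition 10.** *Assume (1), and take $g_t=|s_t|$ and $\epsilon=0$. For every $t$, one of the rules $(t,I_{t,q})$, $1\le q\le M$, is $O(n)$-fast on $W_t$.*

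**Proof.** Let $\kappa=3n+1$ and $\omega(x)=\max\{g_t,b_0,\max_jb^t_jx_j\}$. Since $|\Gamma-k_t(x)|\le2n$, equation (10) gives $B_t(x)\le\kappa\omega(x)$ and $b_0+\sum_jb^t_jx_j\le B_t(x)+2ng_t$. Hence,

$$
\omega(x)/\kappa\le B_t(x)\le\kappa\,\omega(x)\qquad\text{whenever }B_t(x)\ge g_t. \tag{11}
$$

We may assume $W_t\ne\emptyset$. Among the finitely many points that the activity test returns on $W_t$, choose $y$ for which $f_{t,y}$ has the largest root. Then $f_{t,y}>0$ on $W_t$ and $B_t(y)\ge g_t$. Let $q\ge1$ be the smallest index such that $y$ is supported in $I_{t,q}$.

Consider a sequence $\mu_1,\dots,\mu_k$ in $W_t$ as in the definition of a fast rule, for the rule $(t,I_{t,q})$. Let $x^i$ be the rule's answer at $\mu_i$, and let $f_i=f_{t,x^i}$. Since $f_i(\mu_i)\ge f_{t,y}(\mu_i)>0$, these form a chain. For $i<k$, we also have $f_i(\mu_{i+1})\le0<f_{t,y}(\mu_{i+1})$, and so $B_i>B_t(y)\ge g_t$.

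Let $V$ consist of $g_t$, $b_0$, and the numbers $b^t_j$ in block $q$. We claim that each $B_i$ with $i<k$ lies in $[v/\kappa,\kappa v]$ for some $v\in V$. If $\omega(x^i)\in V$, this is (11). Otherwise, $\omega(x^i)$ is a coefficient from an earlier block. Then $q>1$, so $y$ contains an item $j$ of block $q$, and $\omega(x^i)\le b^t_j\le\omega(y)$. Applying (11) to $y$ and $x^i$ gives

$$
b^t_j/\kappa\le B_t(y)<B_i\le\kappa b^t_j,
$$

which proves the claim.

Put $\delta=n^{-1/8}$, and consider the indices $i<k$ with $B_{i+1}\le(1-\delta)B_i$. Each interval $[v/\kappa,\kappa v]$ contains $B_i$ for at most $1+2\delta^{-1}\ln\kappa$ of them. Their total number is thus $O(n^{7/8}\log n)=O(n)$. Every other index $i<k$ has $h_{i+1}\le\delta h_i$ by Proposition 4(a). By Proposition 4(b) with $\gamma=n^{1/8}$, there are $O(n)$ of these as well. □

We can now prove the main result.

**Theorem 2.** *Under Assumptions 1 and 2, consider RFP with $\mathcal U^{\overline{ab}}$, $\mathcal U^{\overline{ab}}_=$, or $\mathcal U^{\overline{ab}}_\propto$. There are always correct randomized algorithms with the following expected numbers of calls.*

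(a) *For rational $\epsilon>0$, an $\epsilon$-optimal solution takes $O(n+\log(2+U/\epsilon))$ linear oracle calls. An optimal solution takes $O(n\log n)$ linear oracle calls.*

(b) *If (1) holds, an optimal solution takes $O(n)$ linear oracle calls.*

(c) *With or without (1), an optimal solution takes $O(n)$ FP oracle calls.*

*In each case, the expected number of additional arithmetic operations is $O(n)$ times the stated bound, and all numbers have polynomial length. The bounds in (b) and (c) are optimal up to a constant factor.*

**Proof.** Construct the linear model by Propositions 8 and 9. For (a), apply Proposition 6 with the rules $(t,J)$ and the bound (7). For (b), apply it with the rules of Proposition 10. This takes $N+O(n+n^{3/4}\log n)=O(n)$ expected calls. Blocks are needed only for the indices that enter a race, so sorting takes $O(n^{3/2}\log n)$ expected operations.

For (c), recall that $-f_{t,x}(R)>0$ on $X$. For each $t$, one FP call maximizes $\lambda=f_{t,x}(\theta)/(-f_{t,x}(R))$. When $\lambda\ge0$, the root of $f_{t,x}$ is $(\theta+\lambda R)/(1+\lambda)$, which increases with $\lambda$. The pair $(t(x^\star),x^\star)$ has $\lambda\ge0$ and root $Z^\star$. Therefore, the pair $(t,x)$ with the largest $\lambda$ has $\rho(x)\ge Z^\star$.

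Optimality follows from Proposition 2(a). □

Suppose that linear optimization over $X$ takes $\tau(n)\ge n$ operations. Under (1), the time bound $O(n\log(U/\epsilon)\tau(n))$ of Mehmanchi et al. (2020) becomes $O(n\tau(n))$ in expectation, and the solution is exact. With a cardinality constraint, linear-time selection gives $\tau(n)=O(n)$.

**Corollary 1.** *Under Assumptions 1 and 2 and condition (1), unconstrained and cardinality-constrained RFP with any of the three joint sets can be solved exactly in $O(n^2)$ expected arithmetic operations.*

The next result shows what can be done without randomization, and without (1) when only calls are counted. It uses the search bound of Gao et al. (1993) and is proved in Appendix A.

**Proposition 11.** *Under Assumptions 1 and 2, each joint set admits*

(a) *a deterministic algorithm that finds an $\epsilon$-optimal solution with $O(n\log n+\log(2+U/\epsilon))$ linear oracle calls and polynomial additional work;*

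(b) *an exact algorithm with $O(n)$ expected linear oracle calls and exponential additional work.*

**Remark 1.** Standard tools already improve on the bounds of Mehmanchi et al. (2020). One can bisect over the crossing points, visit the subproblems in random order, and solve each improving one by the method of Dadush et al. (2023). This gives $O(n\log^2n)$ expected calls for the joint sets and $N^aN^b+O(n\log^2n)$ for the disjoint set. Thus, the main contribution of Theorem 1 is the matching leading constant. The linear bound in Theorem 2(b) uses all three of Propositions 5, 8, and 10.

## 5. Conclusion

For the three joint sets, single-ratio RFP takes $\Theta(n)$ expected calls to a nominal fractional solver in the worst case. The same number of calls to a linear solver suffices, with $O(n^2)$ expected additional operations, when the denominator coefficients are nonnegative. For the disjoint set, the number is $(1/4+o(1))n^2$ with either solver.

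Two questions remain open. For denominator coefficients of arbitrary sign, our exact algorithm with polynomial additional work uses $O(n\log n)$ linear calls. By Proposition 11(b), no argument that counts only calls can show the logarithm to be necessary. We also do not know whether the bounds of Theorem 2 can be attained deterministically.

## Appendix A. Proofs

**Proof of Proposition 2(b).** We identify solutions with sets of items. For an integer $q\ge2$, let $\Lambda=2q+2$ and $G=3(\Lambda+2)q$. Take $a_0=b_0=1$, $b_j=2G$, and $a_j=2G+c_j$. There are three kinds of items.

- *Pairs* $P_1,\dots,P_q$. Both items of $P_i$ have $(c,d^a,d^b)=(0,\Lambda i,2i)$.
- *Flags.* Two $a$-flags have data $(0,\Lambda q,0)$, and two $b$-flags have data $(0,0,2q)$.
- *Bundles.* There are $1+\lceil2\log_2q\rceil$ bundles of items with zero deviations. Each has one item with $c=2^l$ and one with $c=-2^l$ for every $0\le l\le\lfloor\log_2G\rfloor$.

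A whole bundle has total $c$-value zero, and its subsets attain every integer in $[-G,G]$. There are $2q+O(\log^2q)$ items. For large $n$, we can thus take $q=n/2-O(\log^2n)$ and pad with items having zero data. Condition (1) holds, Assumption 1 holds on $\mathbb B^n$, and

$$
F(x,1)=\sum_jc_jx_j-\operatorname{top}_3\big((d^a_jx_j)_j\big)-\operatorname{top}_3\big((d^b_jx_j)_j\big).
$$

For each ordered pair $i\ne k$, define $u^{ik}$ as follows. It contains $P_i\cup P_k$. It contains both $a$-flags if $i>k$ and both $b$-flags if $i<k$. From the first bundle, it contains a subset that makes $F(u^{ik},1)=0$. Finally, it contains a collection of the other bundles in full, with a different collection for each $(i,k)$.

In $u^{ik}$, the third and fourth largest $d^a$-values both equal $\Lambda i$. The third and fourth largest $d^b$-values both equal $2k$.

Take distinct points $u=u^{ik}$ and $u'=u^{i'k'}$, with $(i,k)$ lexicographically smaller than $(i',k')$. Moving an item $j\in u'\setminus u$ with $c_j=0$ from $u'$ to $u$ lowers $F(u,1)$ by $\delta$ and raises $F(u',1)$ by $\delta'$, where

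$$
\delta=(d^a_j-\Lambda i)^++(d^b_j-2k)^+,\qquad \delta'=(d^a_j-\Lambda i')^++(d^b_j-2k')^+.
$$

We can choose $j$ so that $\delta-\delta'\ge2$.

- If $i<i'$, then $u'$ has at least four items with $d^a_j\ge\Lambda i'$, whereas $u$ has at most two. Choose such an item in $u'\setminus u$. Then $\delta-\delta'\ge\Lambda-2q=2$.
- If $i=i'$ and $k<k'$, choose in the same way an item with $d^b_j\ge2k'$. Then $\delta-\delta'=2(k'-k)\ge2$.

Some bundle is contained in one of $u,u'$ and disjoint from the other. Since $1\le\delta-1\le G$, moving a suitable subset of it raises the value of the first solution by $\delta-1$ and lowers that of the second by the same amount. The resulting solutions $y,y'$ satisfy $y+y'=u+u'$ and

$$
F(y,1)=-1,\qquad F(y',1)=\delta'-\delta+1\le-1.
$$

Proposition 1 now gives the bound $q(q-1)=n^2/4-O(n\log^2n)$. □

**Proof of Proposition 11.** We first show that the largest of $N$ integers $v_t\in[0,2^q)$ can be found with $O(N+q)$ tests of the form "$v_t\ge c$?". This bound is due to Gao et al. (1993); we include a proof for this type of test.

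A *pass* starts with a half-open interval $I_0$ containing the maximum and a set of candidates containing a maximizer. It maintains a stack $t_1,\dots,t_d$, initially empty, and intervals $I_0\supset\dots\supset I_d$, each a half of the preceding one. The invariants are that $v_{t_i}<\sup I_i$ and that the maximum is at least $\min I_i$. To *check* a candidate $t$, remove $t_d$ and $I_d$ for as long as $v_t\ge\sup I_d$. A removed candidate is smaller than $v_t$ and is discarded.

For each candidate $t$ in turn, check it and then push it. Its interval is the upper half of $I_d$ if $v_t$ lies there, and the lower half otherwise. Afterward, check the surviving members of the stack from the bottom up. At the end, $I_d$ contains the maximum, exactly $d\ge1$ candidates remain, and the interval has been halved $d$ times.

The cost of a pass is linear in its number of candidates. For every pass but the first, this number equals the number of halvings in the preceding pass. We stop once the interval has length at most one, so the total cost is $O(N+q)$.

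Now take the linear model of Proposition 9 and an increasing list $\Theta\subseteq[\theta,R)$ that starts with $\theta$. Let $v_t$ be the last position in $\Theta$ at which $\max_{x\in X}f_{t,x}(\mu)\ge0$, or zero if there is none. Since $f_{t,x}(R)<0$, this inequality holds on an initial part of the list, so each test is one call. By (M1), $\max_tv_t$ is the position of the largest $\mu\in\Theta$ with $\mu\le Z^\star$. Hence, $O(n+\log|\Theta|)$ calls find this $\mu$ and a point $x$ with $\rho(x)\ge\mu$.

For (a), obtain $[\theta,R]$ by bisection over the crossing points, using Proposition 7 on $\Delta_0$. Then let $\Theta$ be the grid with spacing $\epsilon$, stored implicitly. For (b), use Proposition 8. Let $\Theta$ consist of $\theta$ and all roots in $[\theta,R)$ of the nonconstant functions $f_{t,x}$ with $t\in T$ and $x\in\mathbb B^n$. This list contains $Z^\star$ and has at most $N2^n+1$ entries. □

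## References

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1):48–77.

Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74(1):97–114.

Bertsimas D, Sim M (2003) Robust discrete optimization and network flows. *Math. Programming* 98(1):49–71.

Chan TM (1999) Geometric applications of a randomized optimization technique. *Discrete Comput. Geom.* 22(4):547–567.

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42(2):488–499.

Dadush D, Koh ZK, Natura B, Végh LA (2023) An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *Math. Oper. Res.* 48(4). arXiv:2004.08634.

Dinkelbach W (1967) On nonlinear fractional programming. *Management Sci.* 13(7):492–498.

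Dudík M, Hofmann K, Schapire RE, Slivkins A, Zoghi M (2015) Contextual dueling bandits. *Proc. 28th Conf. Learning Theory*, 563–587.

Gao F, Guibas LJ, Kirkpatrick DG, Laaser WT, Saxe J (1993) Finding extrema with unary predicates. *Algorithmica* 9(6):591–600.

Gorissen BL (2015) Robust fractional programming. *J. Optim. Theory Appl.* 166(2):508–528.

Haussler D, Welzl E (1987) ε-nets and simplex range queries. *Discrete Comput. Geom.* 2:127–151.

Jeroslow RG (1975) On defining sets of vertices of the hypercube by linear inequalities. *Discrete Math.* 11(2):119–124.

Kaibel V, Weltge S (2015) Lower bounds on the sizes of integer programs without additional variables. *Math. Programming* 154:407–425.

Lee T, Kwon C (2014) A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty. *4OR* 12(4):373–378.

Megiddo N (1979) Combinatorial optimization with rational objective functions. *Math. Oper. Res.* 4(4):414–424.

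Mehmanchi E, Gillen CP, Gómez A, Prokopyev OA (2020) On robust fractional 0-1 programming. *INFORMS J. Optim.* 2(2):96–133.

Radzik T (2013) Fractional combinatorial optimization. Pardalos PM, Du D-Z, Graham RL, eds. *Handbook of Combinatorial Optimization* (Springer, New York), 1311–1355.

Rusmevichientong P, Topaloglu H (2012) Robust assortment optimization in revenue management under the multinomial logit choice model. *Oper. Res.* 60(4):865–882.
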